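# Max-Information from Approximate Differential Privacy, One Record at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rogers, Roth, Smith and Thakkar proved that an $(\epsilon,\delta)$-differentially private algorithm has small approximate max-information when its input consists of independent samples. We give a one-page proof of their theorem from the definition of differential privacy. The proof removes the records one at a time, and each removal uses the privacy guarantee once and the Cauchy–Schwarz inequality once. It needs no likelihood ratios, exceptional events or concentration inequalities. It shows that an event of probability $Q$ on fresh data has probability at most $e^{\epsilon^2n/2}\sqrt Q+n\delta$ on the data the algorithm saw. This gives the original theorem in full, with explicit constants and a better dependence on $\delta$.

## 1 Introduction

In *adaptive data analysis*, the question put to a dataset depends on answers already obtained from it. Classical statistical guarantees assume that the question was fixed in advance, and they can fail badly otherwise. One general remedy is to make the earlier answers differentially private [DFH+15b, BNS+16].

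Rogers, Roth, Smith and Thakkar [RRST16] showed that *approximate* differential privacy provides this protection for arbitrary events, including the false rejection of a null hypothesis. Their main theorem is a bound on max-information. Our contribution is a short, elementary proof of that theorem.

### 1.1 Post-Selection Testing and Max-Information

Suppose that an algorithm $\mathcal A$ examines a dataset $\mathbf X\sim\mathcal P^n$ and selects a hypothesis test. The test's significance level bounds the chance of a false discovery on a fresh dataset. We want to bound the chance of a false discovery on $\mathbf X$ itself, and max-information relates the two.

We write $X\otimes Z$ for a pair of independent random variables distributed as $X$ and $Z$. Throughout, $\log$ has base 2.

**Definition 1.1 (Approximate Max-Information [DFH+15a]).** For jointly distributed $X$ and $Z$, we have $I^\beta_\infty(X;Z)\le k$ if every event $\mathcal O$ satisfies
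$$\Pr[(X,Z)\in\mathcal O]\le 2^k\Pr[X\otimes Z\in\mathcal O]+\beta .$$
For an algorithm $\mathcal A:\mathcal X^n\to\mathcal Y$, we write $I^\beta_{\infty,P}(\mathcal A,n)\le k$ if $I^\beta_\infty(\mathbf X;\mathcal A(\mathbf X))\le k$ whenever $\mathbf X\sim\mathcal P^n$ for a distribution $\mathcal P$ on $\mathcal X$.

Dwork et al. [DFH+15a] bounded this quantity for $(\epsilon,0)$-differentially private algorithms by applying McDiarmid's inequality to the log-likelihood of each output. When $\delta>0$, the log-likelihood need not have bounded differences. The following theorem overcame that obstacle.

**Theorem 1.2 ([RRST16, Theorem 3.1]).** *If $\mathcal A:\mathcal X^n\to\mathcal Y$ is $(\epsilon,\delta)$-differentially private, with $\epsilon\in(0,1/2]$ and $\delta\in(0,\epsilon)$, then*
$$I^\beta_{\infty,P}(\mathcal A,n)=O\Big(\epsilon^2n+n\sqrt{\delta/\epsilon}\Big)\quad\text{for}\quad\beta=e^{-\epsilon^2n}+O\Big(n\sqrt{\delta/\epsilon}\Big).$$

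### 1.2 Our Results

Section 3 proves the following statement without relying on any earlier result about privacy.

**Theorem 3.1 (Abridged).** *For all $\epsilon,\delta\ge0$, every $(\epsilon,\delta)$-differentially private $\mathcal A:\mathcal X^n\to\mathcal Y$ satisfies*
$$I^\beta_{\infty,P}(\mathcal A,n)\le2\log(e)\,\epsilon^2n\quad\text{for}\quad\beta=e^{-\epsilon^2n}+n\delta .$$

This contains Theorem 1.2, because $\delta\le\sqrt{\delta/\epsilon}$ in the range of that theorem and a max-information bound remains true when $\beta$ increases. Section 4, which is not needed for Theorem 1.2, replaces Cauchy–Schwarz by Hölder's inequality to cover every $\beta>n\delta$.

Linear dependence on $n\delta$ is already known [GKK+23, LCZ26], and the term $n\delta$ cannot be reduced [LCZ26]. What we claim as new is the proof.

#### 1.2.1 Further Interpretation

The proof in [RRST16] writes the log-likelihood ratio as a sum of $n$ terms, which may be unbounded. It uses two lemmas of Kasiviswanathan and Smith [KS14] to construct good events on which the terms are bounded. It then estimates the mean of each term conditioned on those events, truncates the sum, and applies Azuma's inequality.

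We avoid all of these steps by working with $[0,1]$-valued functions, to which approximate privacy applies directly. Starting from the indicator of an event, we remove the last record by taking a root mean square over it, multiplying by $\cosh\epsilon$, and capping the result at 1. Then we repeat.

Informally, privacy lets an algorithm move the mean $m$ of a function of one record by about $\epsilon$ times its standard deviation $\sigma$. Since $m+\epsilon\sigma\le\sqrt{1+\epsilon^2}\sqrt{m^2+\sigma^2}$, the root mean square absorbs this shift at a cost of second order in $\epsilon$. The cap keeps every function in $[0,1]$, so each step adds only $\delta$ to the error.

### 1.3 Other Related Work

The closest result is due to Lampert, Cairney-Leeming and Zakerinia [LCZ26, Theorem 1]. For $\beta=n\delta+\gamma$, they bound the max-information, in nats, by
$$\frac{\epsilon^2n}{8}+\epsilon\sqrt{\frac n2\ln\frac1\gamma}+\frac{n\delta}{\gamma}\Big(e^{2\epsilon}+\epsilon-1+e^{\sqrt{32\ln(1/\gamma)/n}}\Big).$$
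Their first two terms have better constants than our Theorem 4.1, which has no third term. We compare only with their statement and have not examined its proof.

Ghazi et al. [GKK+23, Lemma 14] bound the expected hockey-stick divergence between the outputs on two independent datasets. By convexity, this gives a max-information bound with $\beta=O(n\delta)$ when $\epsilon\sqrt{n\log(1/\delta)}$ is small. Their proof develops a robust form of McDiarmid's inequality. Bun et al. [BGH+23] extract a more general statement from the proof in [RRST16] and use it to connect privacy with replicability. Jung et al. [JLN+20] give an elementary proof of the transfer theorem for statistical queries. Bounds on the *mutual* information of approximately private algorithms appear in [SNJ23, FLT26].

Several of our ingredients are familiar. Exchanging a record with an independent copy (Claim 3.2) is the standard way to prove generalization in expectation [NS15, BNS+16]. Splitting a centered quantity into positive and negative parts before invoking privacy is also a known device; see [FS17, NS19] for related arguments. Our moment bound on the weight $W$ in Lemma 3.3 is a case of the Kantorovich inequality. Induction over coordinates is the usual route to hypercontractive inequalities and to Talagrand's inequalities [Tal95]. Bounding a joint probability by a power of the corresponding product probability is standard for Rényi information measures [EGI21].

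## 2 Preliminaries

For $\mathbf x\in\mathcal X^n$, let $\mathbf x_1^i=(x_1,\dots,x_i)$, and let $(\mathbf x_{-i},t)$ be $\mathbf x$ with its $i$th entry replaced by $t$. Two datasets are *neighbors* if one is obtained from the other by such a replacement. We write $a_+=\max\{a,0\}$. The spaces $\mathcal X$ and $\mathcal Y$ are arbitrary measurable spaces, algorithms are Markov kernels, and all sets and functions are measurable.

**Definition 2.1 (Differential Privacy [DMNS06, DKM+06]).** An algorithm $\mathcal A:\mathcal X^n\to\mathcal Y$ is *$(\epsilon,\delta)$-differentially private* if all neighbors $\mathbf x,\mathbf x'$ and all $S\subseteq\mathcal Y$ satisfy
$$\Pr[\mathcal A(\mathbf x)\in S]\le e^\epsilon\Pr[\mathcal A(\mathbf x')\in S]+\delta .$$

Given $u:\mathcal Y\to[0,1]$, take $S=\{u>t\}$ and integrate over $t\in[0,1]$. This gives
$$\mathbb E\,u(\mathcal A(\mathbf x))\le e^\epsilon\,\mathbb E\,u(\mathcal A(\mathbf x'))+\delta .\tag{1}$$

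## 3 Bounding Max-Information under $(\epsilon,\delta)$-Differential Privacy

This section contains the entire proof of the main theorem.

**Theorem 3.1.** *Let $\mathcal A:\mathcal X^n\to\mathcal Y$ be $(\epsilon,\delta)$-differentially private, with $\epsilon,\delta\ge0$, and let $\mathbf X\sim\mathcal P^n$. Every event $\mathcal O\subseteq\mathcal X^n\times\mathcal Y$ satisfies*
$$\Pr[(\mathbf X,\mathcal A(\mathbf X))\in\mathcal O]\le e^{\epsilon^2n/2}\sqrt{\Pr[\mathbf X\otimes\mathcal A(\mathbf X)\in\mathcal O]}+n\delta .\tag{2}$$
*Consequently, $I^\beta_{\infty,P}(\mathcal A,n)\le2\log(e)\,\epsilon^2n$ for $\beta=e^{-\epsilon^2n}+n\delta$.*

Put $Y=\mathcal A(\mathbf X)$ and $c=\cosh\epsilon$. Let $\mathbf X'\sim\mathcal P^n$ be independent of $(\mathbf X,Y)$, so that $(\mathbf X',Y)$ is distributed as $\mathbf X\otimes\mathcal A(\mathbf X)$. The plan is to restate privacy as an approximate symmetry between $X_i$ and $X_i'$, use the symmetry to remove one record, and iterate.

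**Claim 3.2.** *For every $i\in[n]$ and every $[0,1]$-valued function $f$,*
$$\mathbb E\,f(\mathbf X_1^{i-1},X_i,X_i',Y)\le e^\epsilon\,\mathbb E\,f(\mathbf X_1^{i-1},X_i',X_i,Y)+\delta .$$

*Proof.* Fix $\mathbf X$ and $X_i'$, apply (1) to the neighbors $\mathbf X$ and $(\mathbf X_{-i},X_i')$, and average. This bounds the left side by
$$e^\epsilon\,\mathbb E\,f\big(\mathbf X_1^{i-1},X_i,X_i',\mathcal A(\mathbf X_{-i},X_i')\big)+\delta .$$
The variables $X_1,\dots,X_n,X_i'$ are i.i.d., so we may exchange $X_i$ and $X_i'$ throughout this expectation. The result is the right side of the claim. ∎

The next lemma removes one record.

**Lemma 3.3.** *Given $i\in[n]$ and $g:\mathcal X^i\times\mathcal Y\to[0,1]$, define $h:\mathcal X^{i-1}\times\mathcal Y\to[0,1]$ by*
$$h(\mathbf x_1^{i-1},y)=\min\Big\{1,\ c\sqrt{\mathbb E_{x\sim\mathcal P}\big[g(\mathbf x_1^{i-1},x,y)^2\big]}\Big\}.$$
*Then $\mathbb E\,g(\mathbf X_1^i,Y)\le\mathbb E\,h(\mathbf X_1^{i-1},Y)+\delta$.*

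*Proof.* Write
$$G=g(\mathbf X_1^{i-1},X_i,Y),\qquad G'=g(\mathbf X_1^{i-1},X_i',Y),\qquad H=h(\mathbf X_1^{i-1},Y).$$
The quantity $(G-H)_++e^{-\epsilon}(H-G')_+$ lies between $0$ and $(1-H)+H=1$. Exchanging the arguments $X_i$ and $X_i'$ exchanges $G$ with $G'$ and leaves $H$ unchanged. Claim 3.2 therefore gives
$$\mathbb E\big[(G-H)_++e^{-\epsilon}(H-G')_+\big]\le\mathbb E\big[e^\epsilon(G'-H)_++(H-G)_+\big]+\delta .$$
Let $W=e^\epsilon$ if $G'>H$, and $W=e^{-\epsilon}$ otherwise. The last inequality rearranges to
$$\mathbb E[G-H]\le\mathbb E[W(G'-H)]+\delta .\tag{3}$$

Let $\mathbb E'$ denote expectation over $X_i'$ alone, with $\mathbf X$ and $Y$, and hence $H$, held fixed. By (3), it suffices to show that
$$\mathbb E'[WG']\le H\,\mathbb E'[W].\tag{4}$$
If $H=1$, this holds because $G'\le1$. Otherwise $H=c\sqrt{\mathbb E'[G'^2]}$. Both possible values of $W$ satisfy $W+1/W=2c$, so
$$\mathbb E'[W^2]=2c\,\mathbb E'[W]-1\le\big(c\,\mathbb E'[W]\big)^2 .$$
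By Cauchy–Schwarz, $\mathbb E'[WG']\le\sqrt{\mathbb E'[W^2]\,\mathbb E'[G'^2]}\le H\,\mathbb E'[W]$, which is (4). ∎

It remains to apply the lemma $n$ times.

*Proof of Theorem 3.1.* Let $g_n$ be the indicator of $\mathcal O$. For $i=n,\dots,1$, let $g_{i-1}$ be the function $h$ that Lemma 3.3 produces from $g_i$. Adding the $n$ resulting inequalities gives
$$\Pr[(\mathbf X,Y)\in\mathcal O]\le\mathbb E\,g_0(Y)+n\delta .\tag{5}$$
By construction, $g_{i-1}^2\le c^2\,\mathbb E_{x_i\sim\mathcal P}[g_i^2]$ pointwise. Hence $g_0(y)^2\le c^{2n}\Pr[(\mathbf X',y)\in\mathcal O]$ for every $y$. Writing $Q=\Pr[(\mathbf X',Y)\in\mathcal O]$ and using $\cosh\epsilon\le e^{\epsilon^2/2}$, we obtain
$$\mathbb E\,g_0(Y)\le\sqrt{\mathbb E[g_0(Y)^2]}\le c^n\sqrt Q\le e^{\epsilon^2n/2}\sqrt Q .$$
Together with (5), this proves (2). Finally, $\sqrt{ab}\le a+b$ gives
$$e^{\epsilon^2n/2}\sqrt Q\le e^{2\epsilon^2n}\,Q+e^{-\epsilon^2n}.$$
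Substituting this into (2) gives the condition of Definition 1.1 with $2^k=e^{2\epsilon^2n}$ and $\beta=e^{-\epsilon^2n}+n\delta$. ∎

## 4 An Extension to Other Failure Probabilities

Theorem 1.2 fixes $\beta$, but its original proof also allows a trade-off between $\beta$ and the max-information. Changing the exponent in our argument recovers that trade-off.

**Theorem 4.1.** *If $\mathcal A:\mathcal X^n\to\mathcal Y$ is $(\epsilon,\delta)$-differentially private, then for every $\gamma\in(0,1)$,*
$$I^{\gamma+n\delta}_{\infty,P}(\mathcal A,n)\le\log(e)\Big(\epsilon^2n/2+\epsilon\sqrt{2n\ln(1/\gamma)}\Big).$$

*Proof.* Fix $\lambda>0$. Take the conjugate exponents $p=1+1/\lambda$ and $q=1+\lambda$, and now set $c=e^{\lambda\epsilon^2/2}$.

We first check that every random variable $W\in[e^{-\epsilon},e^\epsilon]$ satisfies
$$(\mathbb E\,W^q)^{1/q}\le c\,\mathbb E\,W .\tag{6}$$
We follow the usual proof of Hoeffding's lemma. Let $K(t)=\ln\mathbb E\,W^t$. Then $K''(t)$ is the variance of $\ln W$ under the distribution reweighted by $W^t$, so it is at most $\epsilon^2$. Thus $K(t)-\epsilon^2t^2/2$ is concave and vanishes at $0$. It follows that $K(t)/t-\epsilon^2t/2$ is nonincreasing for $t>0$, and comparing $t=q$ with $t=1$ gives (6).

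In Lemma 3.3, use $h=\min\{1,\ c\,(\mathbb E_{x\sim\mathcal P}[g^p])^{1/p}\}$. The proof of (3) is unchanged, as is the case $H=1$ of (4). When $H<1$, inequality (4) follows from Hölder's inequality and (6). Iterating as before gives (5), now with
$$\mathbb E[g_0(Y)^p]\le c^{pn}Q=e^{(1+\lambda)\epsilon^2n/2}\,Q .$$
Every $t\ge0$ satisfies $t\le\gamma+\gamma^{-1/\lambda}t^p$, as one sees by separating the cases $t\le\gamma$ and $t>\gamma$. Applying this to $g_0(Y)$ in (5) gives
$$\Pr[(\mathbf X,Y)\in\mathcal O]\le\exp\Big(\frac{(1+\lambda)\epsilon^2n}{2}+\frac{\ln(1/\gamma)}{\lambda}\Big)\,Q+\gamma+n\delta .$$
The infimum of the exponent over $\lambda>0$ is $\epsilon^2n/2+\epsilon\sqrt{2n\ln(1/\gamma)}$. ∎

## References

[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023. arXiv:2303.12921.

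[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015. arXiv:1506.02629.

[DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[EGI21] A. R. Esposito, M. Gastpar, and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 2021. arXiv:1912.01439.

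[FLT26] V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

[FS17] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. In *COLT*, 2017.

[GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. In *NeurIPS*, 2023. arXiv:2309.12500.

[JLN+20] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020.

[KS14] S. P. Kasiviswanathan and A. Smith. On the 'semantics' of differential privacy: A Bayesian formulation. *Journal of Privacy and Confidentiality*, 6(1), 2014.

[LCZ26] C. H. Lampert, M. Cairney-Leeming, and H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

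[NS15] K. Nissim and U. Stemmer. On the generalization properties of differential privacy. arXiv:1504.05800, 2015.

[NS19] K. Nissim and U. Stemmer. Concentration bounds for high sensitivity functions through differential privacy. *Journal of Privacy and Confidentiality*, 9(1), 2019.

[RRST16] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016. arXiv:1604.03924.

[SNJ23] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023. arXiv:2305.08846.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
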